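# Beating Deterministic Full-Gradient Methods on Federated Quadratics with Many Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study deterministic algorithms that minimize the average of $m$ quadratic client losses on $\mathbb R^d$, each $L$-smooth and $\mu$-strongly convex, by querying gradients of individual clients. When $\kappa=L/\mu\ge d^2$, the best deterministic full-gradient method spends $\Theta(md)$ client gradients. We show that this benchmark can be beaten by an unbounded factor. Write $\kappa=d^{2+\alpha}$. For large $d$, $32\log\log d/\log d\le\alpha\le1$, $d^4\le m\le d^{\log d}$, and relative accuracy between $d^{-\log d}$ and $1/2$, the deterministic complexity is $\Theta(\alpha md)$ client gradients. The saving therefore reaches order $\log d/\log\log d$. The upper bound is attained by `FedProbe`, which uses one gradient per client per round and assumes no similarity between clients. It relies on a fixed table of vectors, whose existence we prove non-constructively. The matching lower bound covers every deterministic algorithm.**

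## I. Introduction

In federated learning (FL), a server minimizes an average of losses that are held by different clients. Mitra, Jaafar, Pappas and Hassani [1] proposed `FedTrack`, which reduces local computation by aggregating gradients evaluated at different points. For strongly convex clients it converges in $O(\kappa\log(1/\epsilon))$ rounds. This guarantee is deterministic, it allows arbitrary heterogeneity, and it matches centralized gradient descent up to constants.

How far can a guarantee of this kind be improved? A natural limit is the best centralized method, run on full gradients. On quadratics this is the conjugate gradient method, which makes $O(\min\{d,\sqrt\kappa\log(1/\epsilon)\})$ passes over the data. We ask whether querying different clients at different points can save more than a constant factor over it, deterministically and in the worst case.

**Related Work:** The incremental aggregated gradient method [2] converges linearly [3]–[5]. The cyclic method of [6] improves on gradient descent by a constant factor. Randomized methods such as `SVRG` [7] save far more, but their guarantees are probabilistic.

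Lower bounds for a single quadratic go back to [8]; see [9] for randomized algorithms. For sums, Woodworth and Srebro [10], following [11], proved that deterministic algorithms need $\Omega(m\sqrt\kappa\log(1/\epsilon))$ queries. A non-convex analogue appears in [12]. The constructions of [10], [12] hide directions orthogonal to all past queries, so the dimension must exceed the number of queries. The dimension-free bounds of [13] concern oblivious methods only. These results leave open the case of more clients than parameters.

**Contributions:** We determine the deterministic complexity for quadratic losses in the following range: $d$ is large, $d^2\log^{32}d\le\kappa\le d^3$, $d^4\le m\le d^{\log d}$, and $d^{-\log d}\le\epsilon\le1/2$. The optimal number of passes is

$$\Theta\!\left(d\,\frac{\log(\kappa/d^2)}{\log d}\right),$$

whereas deterministic full-gradient methods need $\Theta(d)$. To our knowledge, both bounds are new, and no deterministic method was known to gain an unbounded factor over conjugate gradients on this class.

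## II. Problem Formulation

We scale the problem so that $L=1$ and $\mu=1/\kappa$. Client $i\in\{1,\dots,m\}$ holds

$$f_i(x)=\tfrac12x^\top A_ix-b_i^\top x,\qquad \mu I\preceq A_i\preceq I. \tag{1}$$

Let $f$, $A$ and $b$ be the averages over clients, and let $f^*=\min f$. A point $\hat x$ is *$\epsilon$-accurate* if $f(\hat x)-f^*\le\epsilon(f(0)-f^*)$.

A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A deterministic algorithm chooses each query, and its output, as an arbitrary function of earlier answers. Let $\mathcal Q(m,d,\kappa,\epsilon)$ be the least number of queries with which such an algorithm is $\epsilon$-accurate on every instance (1). A *full-gradient method* always queries all clients at a common point. Arithmetic is exact, and only queries are counted.

These instances satisfy the assumptions of [1, Theorem 1]. Logarithms are natural. Throughout, $d$ exceeds an absolute constant, and all implied constants are absolute.

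## III. Proposed Algorithm: FedProbe

In each round of `FedProbe`, every client is queried once. A first round at $x=0$ reveals each $b_i$, so any later query $(i,x)$ reveals $A_ix$.

**Lower model:** Let $R_i$ denote the curvature of client $i$ that is still hidden. Initially $R_i=A_i-\mu I$. The server stores $A_i-R_i$, so a query at $x_i$ lets it compute

$$u_i=\frac{R_ix_i}{\sqrt{x_i^\top R_ix_i}},\qquad R_i\leftarrow R_i-u_iu_i^\top, \tag{2}$$

with $u_i=0$ if $R_ix_i=0$. This update follows every query. The server thus knows

$$M=A-\frac1m\sum_iR_i,\qquad q_M(x)=\tfrac12x^\top Mx-b^\top x .$$

Each round adds $E=\frac1m\sum_iu_iu_i^\top$ to $M$.

**Flat subspace:** Given a parameter $\theta\in(0,1/2]$, set

$$\sigma=d^{-3/2},\qquad\gamma=d^{-1/4},\qquad\delta=\gamma^\theta,\qquad G=M(M+\sigma I)^{-1}.$$

The server maintains a subspace $V$ on which little curvature has been found. Let $P$ be the orthogonal projector onto $V$, and let $G|_V$ be the compression of $G$ to $V$. Progress is measured by the *clock*

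$$\tau=\operatorname{tr}G+(\text{number of changes made to }V).$$

**Probes:** As the clock advances, each client is queried in a direction of its own near $V$. The directions come from a table $g_{i,k}\in\mathbb R^d$, $i\le m$, $k\le4d$, supplied by Lemma 4. The table depends only on $(d,m,\theta)$.

**Algorithm 1** `FedProbe`

Initialize $M=\mu I$, $V=\mathbb R^d$, $\bar x=0$ and $p=0$. Repeatedly execute the first applicable rule.

1. **Drop.** If $G|_V$ has a unit eigenvector $w$ with eigenvalue above $\delta$, set $V\leftarrow V\cap w^\perp$.
2. **Restore.** If some $x$ has $x^\top Gx<\gamma\|(I-P)x\|^2$, let $s$ be the unit vector along $(I-P)x$. Set $V\leftarrow V\oplus\mathbb Rs$ and query every client at $s$.
3. **Probe.** If $p<d^{3/4}+\theta\tau$, increase $p$ by one and query each client $i$ at $(I-G)Pg_{i,p}$.
4. **Main.** Let $z=M^{-1}b$. If $q_M(\bar x)-q_M(z)\le\epsilon\|b\|^2/2$, return $\bar x$. Otherwise query every client at $z$, and replace $\bar x$ by the minimizer of the updated $q_M$ over $\operatorname{span}\{\bar x,z\}$.

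**Remark 1.** *Several ingredients are classical. Update (2) is a Cholesky, or symmetric rank-one, step. Related quasi-Newton methods keep one model per component [14] or query extra directions [15]. Acceleration through quadratic lower models appears in [16]. The determinant argument for Rules 1 and 2 is in the spirit of rank-revealing factorizations [17]. We analyze the probes through a randomized Kaczmarz recursion [18].*

## IV. Main Results

All proofs are in Section V. We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Suppose $m\ge d^4$ and $\theta,\epsilon\in(0,1/2]$. There is a table such that, on every instance (1), `FedProbe` returns an $\epsilon$-accurate point within*

$$O\!\left(\theta d+\left(\sqrt\kappa\,d^{-\theta/16}+d^{7/8}\right)\log\frac\kappa\epsilon\right)$$

*rounds.*

Spending $O(\theta d)$ rounds thus reduces the effective condition number by a factor $d^{\Omega(\theta)}$, down to a floor of order $d^{7/4}$. The next result gives a limit of the same form.

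**Theorem 2.** *Suppose $d\le m\le\exp(d^{1/10})$. Let $K$ be an integer with $1\le K\le10^{-6}d$ and*

$$\kappa\ge5000\,K^2\,d^{\,10^6K/d}\log^8m .$$

*Then $\mathcal Q(m,d,\kappa,1/2)>K\lfloor m/8\rfloor$.*

Together, these results determine the complexity.

**Theorem 3.** *Let $\kappa=d^{2+\alpha}$ with $32\log\log d/\log d\le\alpha\le1$. Suppose $d^4\le m\le d^{\log d}$ and $d^{-\log d}\le\epsilon\le1/2$. Then*

$$\mathcal Q(m,d,\kappa,\epsilon)=\Theta(\alpha md),$$

*while the best deterministic full-gradient method makes $\Theta(md)$ queries.*

**Discussion:** At the lower end of this range, the optimal number of passes is $\Theta(d\log\log d/\log d)$. The same upper bound holds for every smaller $\kappa$. The deterministic complexity of a sum is therefore not, in general, of the order of $m$ times that of a single function.

Theorem 2 does not restrict messages, local steps or participation. In the setting of Theorem 3, any deterministic FL method with $T$ rounds and $H$ local gradients per round needs $TH=\Omega(\alpha d)$, and $H=1$ attains this order.

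If each $f_i$ is itself a finite sum, as in [1], the same relative saving applies to component gradients, and the components need not be convex. The lower bound is stated for client gradients only.

Theorem 1 uses the quadratic structure, and we make no such claim for general smooth losses. The results are asymptotic and we have not optimized the constants. They are also specific to deterministic guarantees, since `SVRG` needs far fewer queries in expectation in this regime.

## V. Complexity Analysis

### A. Preliminaries

We use three standard facts.

**(F1)** Let $\pi(a,g)$ be a real polynomial of degree $D$, with parameters $a\in\mathbb R^n$. The sets $\{g:\pi(a,g)>0\}$ form a class of VC dimension $O(n\log(2D))$ [19]. Hence, for any distribution of $g$, there are $m$ points whose empirical distribution approximates the probability of every such set to within $O(\sqrt{n\log(2D)/m})$ [20, Theorem 8.3.23].

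**(F2)** Let $Q_1,\dots,Q_s$ be i.i.d. matrices of size at most $d$, with $0\preceq Q_j\preceq I$ and $\mathbb EQ_j\succeq\nu I$. Then $\sum_jQ_j\succeq(s\nu/2)I$ with probability at least $1-de^{-s\nu/8}$ [21].

**(F3)** For a standard Gaussian vector $g$,

$$\mathbb E\big[\langle r,g\rangle^2\|Fg\|^2\big]=\|r\|^2\|F\|_F^2+2\|Fr\|^2 .$$

If $q=g^\top Ng$ with $0\ne N\succeq0$, then

$$\Pr\big(q\ge\tfrac12\operatorname{tr}N\big)\ge\tfrac1{12},\qquad\Pr(q>\lambda\operatorname{tr}N)\le\sqrt2\,e^{-\lambda/4}.$$

The first bound is the Paley–Zygmund inequality. The second follows from $\mathbb E\exp(q/(4\operatorname{tr}N))\le\sqrt2$.

**Lemma 1.** *At all times, $0\preceq R_i\preceq I$, and $\ker R_i$ contains every point at which client $i$ has been queried. Each $u_i$ has norm at most one and is orthogonal to all earlier queries to client $i$. The matrices $M$ and $G$ only increase, with $\mu I\preceq M\preceq A$, $0\prec G\preceq I$ and $G\preceq M/\sigma$.*

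*Proof.* Cauchy–Schwarz gives $u_iu_i^\top\preceq R_i$ in (2), and the updated $R_i$ annihilates $x_i$. The statements about $G$ follow from $G=I-\sigma(M+\sigma I)^{-1}$. □

### B. Bounding the Optimality Gap

The point $\bar x$ lies in every $\ker R_i$, so $f(\bar x)=q_M(\bar x)$. Since $q_M\le f$,

$$\Gamma:=q_M(\bar x)-\min q_M\ge f(\bar x)-f^* .$$

The gap $\Gamma$ starts at $\kappa\|b\|^2/2$ and never increases. Also $f(0)-f^*\ge\|b\|^2/2$, so the returned point is $\epsilon$-accurate.

**Lemma 2.** *If a main round starts from $M$ and has $E\preceq(\chi-1)M$ with $\chi>1$, then it multiplies $\Gamma$ by at most $1-\chi^{-1/2}$.*

*Proof.* Write $\|x\|_M^2=x^\top Mx$. Put $h=z-\bar x$, so that $\|h\|_M^2=2\Gamma$, and let $\rho=\|h\|_A^2/\|h\|_M^2$. As $\nabla f(\bar x)=-Mh$, we have $f(\bar x+h/\rho)=f(\bar x)-\Gamma/\rho$.

By (2) and $R_i\bar x=0$,

$$\|z\|_E^2=z^\top(A-M)z=h^\top(A-M)h=2(\rho-1)\Gamma .$$

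The minimum of the model therefore rises by

$$\frac12\min_x\left(\|x-z\|_M^2+\|x\|_E^2\right)\ge\frac12\min_x\left(\frac{\|x-z\|_E^2}{\chi-1}+\|x\|_E^2\right)=\frac{(\rho-1)\Gamma}{\chi}.$$

Finally, $1/\rho+(\rho-1)/\chi\ge2\chi^{-1/2}-\chi^{-1}\ge\chi^{-1/2}$. □

### C. Bounding the Number of Auxiliary Rounds

**Lemma 3.** *There are at most $2\theta d$ restores. At all times, $\tau\le4d$ and $p\le d^{3/4}+4\theta d+1\le4d$.*

*Proof.* Let $\Phi=\log\det G-\log\det(G|_V)$, where an empty determinant equals one. This is the log-determinant of the Schur complement

$$s\mapsto\min_{y\in V}(s+y)^\top G(s+y),\qquad s\in V^\perp .$$

So $\Phi$ starts at zero, is never positive, and does not decrease when $G$ increases.

A drop divides $\det(G|_V)$ by more than $\delta$. It thus lowers $\Phi$ by at most $\theta\log(1/\gamma)$. Adding $s$ to $V$ in a restore multiplies $\det(G|_V)$ by the value of the Schur complement at $s$, which is below $\gamma$. This raises $\Phi$ by at least $\log(1/\gamma)$.

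After $n_-$ drops and $n_+$ restores, we obtain $n_+\le\theta n_-\le\theta(d+n_+)$. Hence $n_+\le2\theta d\le d$ and $n_-\le2d$. Since $\operatorname{tr}G\le d$, it follows that $\tau\le4d$. Rule 3 then gives the bound on $p$. □

### D. Bounding the Hidden Curvature

We first construct the table. A *parameter list* consists of a vector $v$ and, for $k\le4d$, scalars $\eta_k$ and $d\times d$ matrices $J_k,\Pi_k,F_k$. Given $g=(g_1,\dots,g_{4d})$, set $r_{4d+1}=v$ and, for decreasing $k$,

$$\hat r_k=J_kr_{k+1},\qquad c_k=\eta_k\langle\hat r_k,g_k\rangle,\qquad r_k=\hat r_k-c_k\Pi_kg_k. \tag{3}$$

Define

$$Z(g)=\|r_1\|^2+\Big\|\sum_kc_kF_kg_k\Big\|^2+\frac\delta d\Big\|\sum_kc_k(I-\Pi_k)g_k\Big\|^2. \tag{4}$$

**Lemma 4.** *Let $m\ge d^4$. There is a table such that, for every parameter list, the fraction of clients with $Z(g_{i,1},\dots,g_{i,4d})>\sqrt\delta$ is at most $\Pr(Z(g)>\sqrt\delta)+\sqrt\delta$, where $g$ is standard Gaussian.*

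*Proof.* The polynomial $Z$ has $O(d^3)$ parameters and degree $O(d)$. The error in (F1) is $O(\sqrt{\log d/d})$, which is at most $d^{-1/16}\le\sqrt\delta$. □

Because Lemma 4 holds for all lists at once, it also applies to lists that depend on the table.

Call a moment at which Rule 4 is reached a *checkpoint*. The next lemma is the main step.

**Lemma 5.** *Consider a main round that starts from $(M,G,P,\tau,p)$. Let $(M',G',P',\tau')$ be the state at the next checkpoint. If $\tau'-\tau\le d^{1/4}$, then the increment of this round satisfies*

$$E\preceq\big(30\sqrt\delta\,\kappa+2d^{7/4}\big)M .$$

*Proof.* Fix a unit vector $v$. We show that $\langle Pu_i,v\rangle$ is small for most clients.

*Step 1: the parameter list.* For $k\le p$, let $G_k,P_k,\tau_k$ be the state when probe $k$ was formed, and put $P_{p+1}=P$. Rule 1 does not apply at probes or checkpoints, so

$$P_kG_kP_k\preceq\delta I,\qquad P'G'P'\preceq\delta I. \tag{5}$$

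Let $U_k$ be the span of $v$ and of all vectors dropped or restored between probe $k$ and the primed checkpoint. Then $U_{k+1}\subseteq U_k$. Let $\Pi_k$ project onto $U_k$. Each change to $P$ has the form $-ww^\top$ or $+ss^\top$, so

$$P_k(I-\Pi_k)=P'(I-\Pi_k). \tag{6}$$

Define

$$D_k=G'-G_k,\qquad n_k=\dim U_k+\operatorname{tr}D_k,\qquad\eta_k=\frac1{n_k+2},$$

$$F_k=G_kP_k\Pi_k-D_kP'(I-\Pi_k).$$

Since $0\preceq D_k\preceq G'$ and $G_k^2\preceq G_k$, (5) gives $\|G_kP_k\|^2\le\delta$ and $\|D_kP'\|_F^2\le\|P'D_kP'\|\operatorname{tr}D_k\le\delta\operatorname{tr}D_k$. Therefore

$$\|F_k\|_F^2\le\delta n_k,\qquad\|F_kr\|^2\le\delta\|r\|^2\quad\text{for }r\in U_k. \tag{7}$$

Let $w_1,\dots,w_l$ be the vectors dropped, in order, between the times of $P_k$ and $P_{k+1}$. Set

$$J_k=(I-w_1w_1^\top)\cdots(I-w_lw_l^\top).$$

This contraction maps $U_k$ into itself. For $k>p$, set $J_k=I$ and all other parameters to zero. In (3), we then have $\hat r_k,r_k\in U_k$ for all $k\le p$.

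Rule 3 gives $k-1<d^{3/4}+\theta\tau_k$ and $p\ge d^{3/4}+\theta\tau$. Consequently,

$$n_k\le1+\tau'-\tau_k\le1+d^{1/4}+\frac{p-k+1}\theta .$$

Using $p\ge d^{3/4}$,

$$\sum_{k\le p}\eta_k\ge\theta\sum_{j=1}^p\frac1{j+2d^{1/4}}\ge\theta\log\frac{\sqrt d}3\ge\log\frac1\delta. \tag{8}$$

*Step 2: the mean of $Z$.* Hold this list fixed, and let $g$ be an independent standard Gaussian. By (F3),

$$\mathbb E\big[\|r_k\|^2\mid\hat r_k\big]=\big(1-2\eta_k+\eta_k^2(\dim U_k+2)\big)\|\hat r_k\|^2\le(1-\eta_k)\|\hat r_k\|^2 .$$

Thus $\mathbb E\|\hat r_k\|^2\le\pi_k:=\prod_{j>k}(1-\eta_j)$, and (8) gives $\mathbb E\|r_1\|^2\le\delta$. Telescoping, together with $\eta\le2(1-\sqrt{1-\eta})$, yields

$$\sum_k\eta_k\pi_k\le1,\qquad\sum_k\eta_k\sqrt{\pi_k}\le2 .$$

Given $(g_j)_{j>k}$, the vector $c_kF_kg_k$ has mean $\eta_kF_k\hat r_k$. By (7) and Minkowski's inequality, the sum of these means has $L^2$ norm at most $2\sqrt\delta$. The centered terms are martingale differences. By (F3) and (7), their total second moment is at most

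$$\sum_k\eta_k^2\pi_k\,\delta(n_k+2)\le\delta .$$

So the second term of (4) has mean at most $9\delta$.

The vectors $c_k(I-\Pi_k)g_k$ are also martingale differences, because $\hat r_k\in U_k$. Their total second moment is at most $d\sum_k\eta_k^2\pi_k\le d$. Altogether $\mathbb EZ\le11\delta$. By Markov's inequality and Lemma 4, at most a fraction $12\sqrt\delta$ of the clients have $Z>\sqrt\delta$.

*Step 3: using the probes.* Fix a client. Write $u$ for its vector (2) in the main round, and $g_k$ for its table entries. By (6),

$$(I-G_k)P_k=P_k\Pi_k-F_k+(I-G')P'(I-\Pi_k).$$

Lemma 1 says that $u$ is orthogonal to the probe $(I-G_k)P_kg_k$. Hence

$$\langle P_ku,\Pi_kg_k\rangle=\langle u,F_kg_k\rangle-\langle P'(I-G')u,(I-\Pi_k)g_k\rangle. \tag{9}$$

Now follow the projection of $u$ onto $V$ up to the main round. A drop multiplies it by $I-ww^\top$. A restore leaves it unchanged, because $s$ was queried and so $u\perp s$. Thus $P_{k+1}u=J_k^\top P_ku$, and (3) gives

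$$\langle P_{k+1}u,r_{k+1}\rangle=\langle P_ku,r_k\rangle+c_k\langle P_ku,\Pi_kg_k\rangle .$$

Sum over $k\le p$, substitute (9), and apply Cauchy–Schwarz with $\|u\|\le1$. This gives

$$\langle Pu,v\rangle^2\le\Big(2+\frac d\delta\|(I-G')u\|^2\Big)Z(g). \tag{10}$$

*Step 4: averaging.* The function $M\mapsto\operatorname{tr}G$ is concave, with gradient $(I-G)^2/\sigma$. Since $E\preceq M'-M$,

$$\frac1m\sum_i\|(I-G')u_i\|^2=\operatorname{tr}\big((I-G')^2E\big)\le\sigma(\operatorname{tr}G'-\operatorname{tr}G)\le d^{-5/4}\le\frac\delta d .$$

Use (10) for the clients with $Z\le\sqrt\delta$, and $\langle Pu_i,v\rangle^2\le1$ for the others. We obtain $v^\top PEPv\le3\sqrt\delta+12\sqrt\delta$. As $v$ was arbitrary, $PEP\preceq15\sqrt\delta\,I$.

Finally, $E\preceq I$, and Rule 2 does not apply at a checkpoint. So for every $x$,

$$x^\top Ex\le30\sqrt\delta\|x\|^2+2\|(I-P)x\|^2\le\Big(30\sqrt\delta\,\kappa+\frac2{\gamma\sigma}\Big)x^\top Mx .\qquad\square$$

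### E. Proof of Theorem 1

By Lemma 3, restores and probes take $O(\theta d+d^{3/4})$ rounds. The clock is nondecreasing and at most $4d$, so at most $4d^{3/4}$ main rounds violate the hypothesis of Lemma 5.

Every other main round satisfies Lemma 2 with $\chi=1+30\sqrt\delta\,\kappa+2d^{7/4}$. After $\lceil\sqrt\chi\log(\kappa/\epsilon)\rceil$ such rounds, the stopping test holds. It remains to note that $\sqrt\chi=O(\sqrt\kappa\,d^{-\theta/16}+d^{7/8})$. □

### F. Bounding the Dimensions Used by the Adversary

We turn to Theorem 2. As in [10], an adversary builds a chain and assigns each link to clients that were not queried in the latest phase. Here the queries may span $\mathbb R^d$, so a link cannot be orthogonal to all of them. Instead, each client receives a corrected copy of the link, and the corrections sum to zero. We control their size by log-determinant potentials like those used in online row sampling [22].

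Set

$$\zeta=d^{-6},\qquad\omega=d^{-10^5K/d},\qquad s=\Big\lceil\frac{16\log(2d)}\omega\Big\rceil,\qquad B=\Big(\frac{\log m}\omega\Big)^4 .$$

The hypotheses give $\omega\ge d^{-1/10}$, $B\le d$, $2s+1\le m/16$ and $\kappa\ge5000K^2B^2$. The class (1) grows with $\kappa$, so we may assume $\kappa=5000K^2B^2$.

The adversary keeps two orthogonal subspaces: a *fresh* space $\mathcal F$, initially $\mathbb R^d$, and a *correction* space $\mathcal Y$, initially zero. For each client it keeps a matrix $X_i$ with orthonormal columns. This matrix starts empty, and at most $2K$ columns are ever appended to it.

Writing $\Pi$ for orthogonal projectors and $X_{hi}=[X_h\ X_i]$, define

$$Q_i=\big(I+\zeta^{-1}\Pi_{\mathcal F}X_iX_i^\top\Pi_{\mathcal F}\big)^{-1}\quad\text{as an operator on }\mathcal F,$$

$$N_{hi}=X_{hi}\big(\zeta I+X_{hi}^\top\Pi_{\mathcal Y}X_{hi}\big)^{-1}X_{hi}^\top .$$

The ridge regression identity reads

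$$a^\top N_{hi}a=\min_{y\in\mathcal Y}\big(\|y\|^2+\zeta^{-1}\|X_{hi}^\top(a-y)\|^2\big). \tag{11}$$

To *clean* means to apply the following steps for as long as one is possible.

- **(C1)** If a unit $e\in\mathcal F$ has $e^\top Q_ie\le\omega$ for at least $m/8$ clients, replace $\mathcal F$ by $\mathcal F\cap e^\perp$.
- **(C2)** If a unit $e\in\mathcal F$ has $e^\top N_{hi}e\ge1/\omega$ for at least $m^2/800$ ordered pairs, do the same and add $e$ to $\mathcal Y$.

Call a pair $(h,i)$ *bad* if $\operatorname{tr}(\Pi_{\mathcal F}N_{hi})>48d/\omega$.

**Lemma 6.** *All cleanings together take at most $d/4$ steps. After each cleaning:*

*(a) at most $m^2/32$ pairs are bad;*

*(b) every set of at least $m/4$ clients contains a set $\Lambda$ with $|\Lambda|\le s$ and $\sum_{i\in\Lambda}Q_i\succeq(\omega/4)I$ on $\mathcal F$.*

*Proof.* Let $\lambda=\log(1+1/\zeta)\le7\log d$.

The quantity $-\log\det Q_i$ is nonnegative and starts at zero. Appending a column raises it by at most $\lambda$. Removing a unit vector $e$ from $\mathcal F$ changes it by $\log(e^\top Q_ie)\le0$. Summing over clients shows that (C1) occurs at most $16K\lambda/\log(1/\omega)$ times.

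The quantity $\log\det(I+\zeta^{-1}X_{hi}^\top\Pi_{\mathcal Y}X_{hi})$ never decreases, and it lies in $[0,4K\lambda]$ by Hadamard's inequality. Adding $e$ to $\mathcal Y$ raises it by $\log(1+e^\top N_{hi}e)$. So (C2) occurs at most $3200K\lambda/\log(1/\omega)$ times. The total is at most $3216\cdot7d/10^5<d/4$.

For (a), let $g$ be a standard Gaussian on $\mathcal F$ and let $e=g/\|g\|$. We have $\Pr(\|g\|^2>24d)\le1/24$. By (F3), each bad pair then has $e^\top N_{hi}e\ge1/\omega$ with probability at least $1/24$. If more than $m^2/32$ pairs were bad, some $e$ would trigger (C2).

For (b), since (C1) does not apply, the average of $Q_i$ over the given set is at least $(\omega/2)I$. By (F2), some $s$ samples from the set have sum at least $(s\omega/4)I$. Discarding repetitions loses at most a factor $s$. □

Apart from cleaning, the adversary removes only $K$ vectors from $\mathcal F$. So $\dim\mathcal F\ge d/2$ at all times.

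### G. Bounding the Corrections

A *star* consists of a client $h$ and a set $\Lambda$ of at most $2s$ other clients. It is *regular* if no pair $(h,i)$ with $i\in\Lambda$ is bad and $W:=\sum_{i\in\Lambda}Q_i\succeq(\omega/4)I$ on $\mathcal F$.

**Lemma 7.** *There is a unit $v\in\mathcal F$ such that every regular star admits vectors $y_i\in\mathcal Y$, $i\in\Lambda\cup\{h\}$, with*

$$\sum_iy_i=0,\qquad\|y_i\|\le B,\qquad\|X_i^\top(v+y_i)\|\le B\sqrt\zeta .$$

*Proof.* For a regular star and $i\in\Lambda$, define $T_i=(|\Lambda|+1)Q_iW^{-1}-I$ on $\mathcal F$. Then $\sum_{i\in\Lambda}T_i=I$ and $\|T_i\|\le13s/\omega$. In particular,

$$\operatorname{tr}(T_i^\top N_{hi}T_i)=O(s^2d/\omega^3).$$

There are at most $m^{6s}$ choices of $(h,\Lambda,i)$. Let $g$ be a standard Gaussian on $\mathcal F$, and apply the upper tail in (F3) with $\lambda=32s\log m$ to each choice. Also, $\|g\|^2\ge d/4$ with probability above $1/2$. A union bound gives a unit $v=g/\|g\|$ such that, for all choices,

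$$(T_iv)^\top N_{hi}(T_iv)\le\beta^2,\qquad\beta^2=O(s^3\omega^{-3}\log m).$$

By (11), there are $y_i\in\mathcal Y$ with $\|y_i\|\le\beta$ and $\|X_{hi}^\top(T_iv-y_i)\|\le\beta\sqrt\zeta$. Put $y_h=-\sum_{i\in\Lambda}y_i$. Then $\|y_h\|\le2s\beta$, and

$$\|X_h^\top(v+y_h)\|=\Big\|X_h^\top\sum_{i\in\Lambda}(T_iv-y_i)\Big\|\le2s\beta\sqrt\zeta .$$

For $i\in\Lambda$, we have $\|X_i^\top Q_i\|^2=\zeta\|Q_i-Q_i^2\|\le\zeta$ and $v+T_iv=(|\Lambda|+1)Q_iW^{-1}v$. Hence

$$\|X_i^\top(v+y_i)\|\le(12s/\omega+\beta)\sqrt\zeta .$$

Since $m\ge d$, all these coefficients are $O(\omega^{-4}\log^3m)$, and thus at most $B$. □

We will finish by comparing two instances that the algorithm cannot distinguish.

**Lemma 8.** *Let two instances have the same $b$ and average Hessians $A$ and $A'$. Suppose some $x^\circ$ has $b^\top x^\circ=1$ and $\|x^\circ\|_A^2\le a$. Suppose also that $(b^\top x)^2\le a'\|x\|_{A'}^2$ for all $x$. If $aa'<1/8$, no point is $\frac12$-accurate for both.*

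*Proof.* The first instance has $f^*\le-1/(2a)$, so accuracy requires $b^\top\hat x\ge1/(4a)$. Accuracy for the second requires $\|\hat x\|_{A'}^2\le2b^\top\hat x$, and hence $b^\top\hat x\le2a'$. □

### H. Proof of Theorem 2

Suppose the algorithm makes $K\lfloor m/8\rfloor$ queries, padding if necessary. Divide them into $K$ equal phases. A client is *retired* once it has received more than $K$ queries. Fewer than $m/8$ clients ever retire.

The columns of $X_i$ span the first $K$ query points of client $i$, together with the link vectors assigned to it below. There is at most one link vector per phase, so there are at most $2K$ columns. Queries are answered using the current Hessians, which start at $\mu I$.

*Construction.* Time $0$ precedes the first phase, and time $t$ follows phase $t$. At each time $t$, the adversary cleans. If $t<K$, it then chooses $v_t$ by Lemma 7 and removes it from $\mathcal F$. Regularity at time $t$ refers to the state just after cleaning. Set $b_i=v_0$ for every client, and set $v_K=0$ with zero corrections. The *links* are

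$$\ell_t=v_{t-1}-v_t,\qquad1\le t\le K .$$

At time $t\ge1$, the adversary chooses a set $\mathcal J_t$ of clients with $m/16\le|\mathcal J_t|\le m/8$. Let $\mathcal J_0=\emptyset$. A client is *eligible* if it is not retired, was not queried in phase $t$, and is not in $\mathcal J_{t-1}$. At least $5m/8$ clients are eligible, and their matrices $X_i$ are the same at times $t-1$ and $t$.

We form $\mathcal J_t$ from disjoint stars of eligible clients, each regular at both times. While $|\mathcal J_t|<m/16$, at least $m/2$ eligible clients remain. By Lemma 6(a), one of them, $h$, has at most $m/8$ partners $i$ for which $(h,i)$ is bad at either time. At least $m/4$ other remaining clients are not such partners. Apply Lemma 6(b) to them at each of the two times, and let $\Lambda$ be the union of the two resulting sets. This star adds at most $2s+1\le m/16$ clients.

For $i\in\mathcal J_t$, let $y_i^-$ and $y_i^+$ be the corrections of its star for $v_{t-1}$ and $v_t$. Define the link vector

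$$a_{i,t}=(I-X_iX_i^\top)(\ell_t+y_i^--y_i^+),$$

and add $a_{i,t}a_{i,t}^\top/(18B^2)$ to $A_i$. Then extend $X_i$ to span $a_{i,t}$.

The vector $a_{i,t}$ is orthogonal to all earlier queries to client $i$, so earlier answers remain valid. The link vectors of a client are mutually orthogonal and have norm at most $3B$. Thus $\mu I\preceq A_i\preceq(\mu+\frac12)I\preceq I$.

Let $A$ be the average Hessian with links $1,\dots,K-1$, and let $A'$ also include link $K$. The algorithm returns the same point on both instances.

*Verification.* By Lemma 7, the projection in $a_{i,t}$ moves its argument by at most $\xi:=2B\sqrt\zeta\le2d^{-2}$. Our parameters satisfy $K\xi^2\le\mu B^2$.

Take $x^\circ=\sum_{t<K}v_t$. It has $b^\top x^\circ=1$ and $\|x^\circ\|^2=K$. It is orthogonal to $\mathcal Y$ and to $\ell_1,\dots,\ell_{K-1}$. Therefore

$$\|x^\circ\|_A^2\le\mu K+\frac{K^2\xi^2}{18B^2}\le2\mu K .$$

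Next, let $\bar a_t$ be the average of $a_{i,t}$ over $\mathcal J_t$. The corrections cancel on each star, so $\|\bar a_t-\ell_t\|\le\xi$. Jensen's inequality and $|\mathcal J_t|\ge m/16$ give

$$\|x\|_{A'}^2\ge\mu\|x\|^2+\frac1{288B^2}\sum_{t=1}^K(\bar a_t^\top x)^2 .$$

Since $b=\sum_t\ell_t$, we have $|b^\top x|\le\sum_t|\bar a_t^\top x|+K\xi\|x\|$. By Cauchy–Schwarz,

$$(b^\top x)^2\le\big(288KB^2+K^2\xi^2/\mu\big)\|x\|_{A'}^2\le289KB^2\|x\|_{A'}^2 .$$

As $2\mu K\cdot289KB^2=578/5000<1/8$, Lemma 8 completes the proof. □

### I. Proof of Theorem 3

*Upper bound.* Querying zero and a basis reveals every loss in $d+1$ rounds. This suffices when $\alpha>1/32$. Otherwise apply Theorem 1 with $\theta=16\alpha$. Then

$$\sqrt\kappa\,d^{-\theta/16}=d^{1-\alpha/2}\le\frac d{\log^{16}d},\qquad\log\frac\kappa\epsilon=O(\log^2d).$$

The number of rounds is therefore $O(\alpha d)$.

*Lower bound.* Take $K=\lfloor\alpha d/(2\cdot10^6)\rfloor$. Then $5000K^2\le d^2$, $d^{10^6K/d}\le d^{\alpha/2}$ and $\log^8m\le\log^{16}d\le d^{\alpha/2}$. Theorem 2 gives $\mathcal Q=\Omega(\alpha md)$.

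*Full-gradient methods.* Again $d+1$ rounds suffice. For the converse we recall the classical argument [8]. Let $K=\lfloor d/9\rfloor$, and take identical clients with initial Hessian $\mu I$ and $b=v_0$ a unit vector.

On receiving query point number $t<K$, choose a unit $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to the first $t$ query points. Add $\ell_t\ell_t^\top/8$ to the Hessian, with $\ell_t=v_{t-1}-v_t$, and then answer. Earlier answers remain valid. The last link $\ell_K=v_{K-1}$ is invisible at all $K-1$ query points.

Since $\sum_t\ell_t\ell_t^\top\preceq4I$, the instances with and without this last link both satisfy (1). Lemma 8 applies with $a=\mu K$ and $a'=8K$, because $8K^2/\kappa\le8/81<1/8$. So at least $K$ full gradients are needed. □

## VI. Conclusion

For strongly convex quadratic losses with many clients, deterministic access to individual clients can be more efficient than access to full gradients by an unbounded factor. In the range of Theorem 3, the optimal fraction of the full-gradient cost is $\Theta(\log(\kappa/d^2)/\log d)$, and one gradient per client per round attains it. It remains open to construct the probe table explicitly, to find how few clients suffice, and to decide whether a similar saving is possible for non-quadratic convex losses.
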